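# Redundancy as Restart: Solvable Non-Preemptive Policies for General Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that cancels tasks only when their job completes cannot restart a slow task, but it can add redundant ones. We show that a simple way of adding them reproduces random restarts exactly. In a *lottery policy*, each free server draws an unfinished job from a shared backlog, with probability proportional to a fixed weight. We assume i.i.d. task times $X$ with finite mean, instant cancellation, and jobs that need any $k$ of an unlimited supply of tasks. For every number of servers, a lottery policy is equivalent to a system in which each finished task resets a random set of the other servers.

For geometric weights that start $r$ tasks per finished task, we solve this system in the limit of a long backlog and then many servers. If $\mathbb E[e^{-sX}]=1/r$, the computing cost per job is $k(r-1)/s$. The mean time from a job's first task to its completion is $(H_{k-1}+\ln r)/s$, where $H_{k-1}$ is a harmonic number. Thus the Laplace transform of $X$ decides exactly when this form of redundancy raises throughput. Tuning $r$ brings the limiting throughput within a factor $e+\varepsilon$ of that of any policy, even a preemptive one. For unlimited servers we also find the exact worst-case ratio of non-preemptive to preemptive cost. It is numerically $2.36$ for $k=1$, and it tends to $1$ as $k$ grows.

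## 1. INTRODUCTION

### 1.1 Motivation

Redundant tasks protect a job against slow servers, but they use time that other jobs need. Joshi, Soljanin and Wornell [1] asked when the exchange is worthwhile. For replication they found a dichotomy: extra copies lower the computing cost if the tail of the service time is log-convex, and raise it if the tail is log-concave.

Many service times belong to neither class. A task with a fixed start-up time and an occasional long stall is an example. For such distributions, and for coded jobs that need $k>1$ tasks, [1] gives bounds and a heuristic strategy. The obstacle is that the cost of a job depends on the relative start times of its tasks, and these depend on the whole history of the system.

We give a family of policies for which this dependence can be resolved. They use no timers and never preempt a task. We compute their many-server performance for every service time with finite mean, and compare it with the best that any policy can do.

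### 1.2 Organization of this Work

Section 2 defines the model, Section 3 reviews earlier work, and Section 4 collects preliminary facts. Table I lists the main results. The longer proofs are in Appendices A–C.

**Table I.** Main results and their settings.

| Servers | $k=1$ | General $k$ |
|---|---|---|
| Any number | Duality between system sizes (Section 5.2) | Equivalence with a reset system (Section 5.1) |
| Many-server limit | Joint latency and cost guarantee (Section 7.1) | Latency and cost formulas (Section 6), factor $e$ guarantee (Section 7.1) |
| Unlimited | Special case of Section 7.2 | Sharp price of non-preemption (Section 7.2) |

## 2. SYSTEM MODEL

### 2.1 Redundancy System and Lottery Policies

**Definition 1 (Redundancy system).** There are $n$ identical servers and a backlog of $J$ jobs, all present at time $0$. A free server may start a task of any unfinished job. A job is complete when $k$ of its tasks have finished, and its other running tasks are then canceled instantly.

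Service times are i.i.d. copies of $X>0$, with $\mathbb E[X]<\infty$. We write
$$F(x)=\Pr(X\le x),\qquad \mu(x)=\mathbb E[\min(X,x)],\qquad \phi(s)=\mathbb E[e^{-sX}].$$
Simultaneous finishes are processed one at a time, in order of server index.

A policy may randomize and use the past, but it does not see service times in advance. It is *non-preemptive* if a task stops only when it finishes or its job completes. A *preemptive* policy may also pause or kill tasks.

For $k=1$ the tasks are replicas. For $k>1$ each task is a new coded piece, and one server may contribute several pieces to the same job. This gives the scheduler more freedom than the fork-join systems of [1], which send a job to distinct servers once, on arrival.

**Definition 2 (Lottery policy).** Fix weights $w_1,\dots,w_J>0$. Whenever a server is free, it independently draws an unfinished job with probability proportional to its weight, and starts a task of that job. The *geometric lottery* with real parameter $r>1$ uses
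$$w_j=e^{-\delta j},\qquad \delta=\frac{k(r-1)}{n}.$$

A lottery policy is non-preemptive, and it keeps every server busy until the backlog is cleared.

### 2.2 Latency and Cost Metrics

**Definition 3 (Cost and service latency).** The cost $C$ of a job is the total server time spent on its tasks. Its service latency $S$ is the time from the start of its first task to its completion. The means $\mathbb E[C]$ and $\mathbb E[S]$ are averaged over the $J$ jobs.

These are the quantities $C$ and $S$ of [1]. Note that $S$ excludes the wait before the first task starts.

**Definition 4 (Throughput).** Let $M_J$ be the time needed to clear $J$ jobs. The throughput of a policy is $\lambda_{\max}=\liminf_{J\to\infty}J/\mathbb E[M_J]$.

Every policy satisfies $n\,\mathbb E[M_J]\ge J\,\mathbb E[C]$, with equality for a lottery. We say that a quantity $Q_{n,J}$ tends to $Q$ *in the many-server limit* if $\lim_{n\to\infty}\limsup_{J\to\infty}|Q_{n,J}-Q|=0$.

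## 3. PREVIOUS WORK AND MAIN CONTRIBUTIONS

### 3.1 Related Previous Work

***Systems Work:*** Hedged requests [2] start a second copy after a timeout. Weighted random selection among jobs is the lottery scheduling of [3], where it is used for proportional sharing.

***Exponential Service Time:*** Replication with memoryless service has exact solutions [4]. Stability of coded fork-join systems with heterogeneous servers is studied in [5].

***General Service Time:*** Full replication is optimal for new-worse-than-used service times [6]. For random forking, Stolyar [7] characterizes the stability threshold, though not explicitly, and [8] develops numerical mean-field methods. The survey [9] lists the stability condition for general i.i.d. copies as open. Closest to our setting, Joshi and Wang [10] treat the throughput of adaptive replication as a Markov decision problem, and give heuristic policies and upper bounds.

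***Restarts:*** Luby, Sinclair and Zuckerman [11] show that a fixed timeout is the best restart rule for a known distribution. Restarting at Poisson rate $s$ takes mean time $(1-\phi(s))/(s\phi(s))$, and helps if the coefficient of variation exceeds one [12, 13]. Meyer and Rieger [14] optimize the launch times of parallel searchers for one target. They compare launching with restarting for one-dimensional diffusion.

### 3.2 Main Contributions

The restart formula above is known. What is new is that a non-preemptive system, with many jobs competing for the servers, attains it.

- For all $n$, $k$ and weights, a lottery policy is exactly a system with random resets (Theorem 1). For $k=1$ and continuous $F$, a variant obeys a duality that relates $n$ servers to one (Theorem 2).
- The geometric lottery has closed-form cost and service latency in the many-server limit, for every $k$ and every $X$ with finite mean (Theorem 3). This gives a necessary and sufficient condition for it to raise throughput (Corollary 1).
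- In that limit its best cost is within a factor $e$ of the best preemptive cost (Theorem 4). We also determine the smallest cost factor that any non-preemptive policy can guarantee with unlimited servers (Theorem 5).

## 4. PRELIMINARY CONCEPTS

### 4.1 Using Throughput to Determine Stability

A policy for a backlog can serve a stream of arrivals in batches. When one batch is cleared, all waiting jobs form the next.

**Lemma 1 (Stability).** *Under Poisson arrivals of rate $\lambda<\lambda_{\max}$, a lottery policy run in batches has busy periods of finite mean.*

*Proof.* Each $\mathbb E[M_J]$ is finite, so $\lambda\mathbb E[M_J]\le(1-\varepsilon)J+b$ for some $\varepsilon,b>0$ and all $J$. The batch sizes form a Markov chain with drift at most $-\varepsilon J+b$, and the chain can jump to $0$ from every state. By Foster's criterion, the expected sum of the batch sizes in a busy period is finite. The claim follows because $\mathbb E[M_J]=O(J)$. ∎

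### 4.2 The Cost of Restarts

Killing every task at age $\tau$ costs $\mu(\tau)/F(\tau)$ per finished task. Define
$$\gamma=\inf_{\tau>0}\frac{\mu(\tau)}{F(\tau)}.$$
The next lemma is the lower bound of [11], adapted to parallel tasks.

**Lemma 2 (Restart bound).** *Under any policy, preemptive or not, and for any $\tau\le\infty$, the expected number per job of finished tasks with service time at most $\tau$ is at most $\mathbb E[C]\sup_{0<y\le\tau}F(y)/\mu(y)$. In particular, $\mathbb E[C]\ge k\gamma$.*

*Proof.* Number the tasks in order of starting. Fix all randomness except $X_i$, and let $Y$ be the service that task $i$ would receive if it never finished. Then $Y$ is independent of $X_i$, and the task's expected cost is $\mathbb E[\mu(Y)]$. It finishes with $X_i\le\tau$ with probability at most $\mathbb E[F(\min(Y,\tau))]$. This is at most $\mathbb E[\mu(Y)]$ times the supremum. Now sum over $i$. ∎

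**Lemma 3 (Poisson restarts).** *If $s=1/\tau$, then $(1-\phi(s))/s\le\mu(\tau)$ and $\phi(s)\ge F(\tau)/e$.*

*Proof.* For a unit exponential variable $E$ we have $(1-\phi(s))/s=\mathbb E[\mu(\tau E)]$. Since $\mu$ is concave, Jensen's inequality gives the first bound. The second holds because $e^{-sX}\ge1/e$ when $X\le\tau$. ∎

## 5. EXACT RESULTS FOR ANY NUMBER OF SERVERS

### 5.1 Equivalence with a Reset System

We split the lottery into two processes, one for the jobs and one for the servers.

The *urn* draws jobs $j_1,\dots,j_{kJ}$ in turn, and a job retires at its $k$th draw. Draw $l+1$ has law $P_l$, which is proportional to the weights of the jobs not yet retired. Put $W_{l+1}=P_l(j_{l+1})$ if this draw retires its job, and $W_{l+1}=0$ otherwise. The urn involves no servers and no service times.

The *reset system* driven by $W_1,W_2,\dots$ has $n$ servers and no jobs. Each server starts a task at time $0$. At the $l$th finish, which we call *step $l$*, the finishing server starts a new task. Each other server, independently with probability $W_l$, discards its task and starts a new one.

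**Theorem 1 (Redundancy as restart).** *Consider a lottery policy with any $n$, $k$, $J$ and weights. The jobs of the successive finished tasks have the law of the urn. Given this sequence of jobs, the servers evolve as the reset system driven by $(W_l)$.*

*Proof.* Let $\mathcal F_l$ record the service times of all tasks started up to and including step $l$, the servers that finished or were canceled at each step, and $j_1,\dots,j_l$. It does not record the jobs to which the running tasks belong. We claim that, for $l<kJ$,
$$\text{given }\mathcal F_l,\text{ the jobs of the }n\text{ running tasks are i.i.d. with law }P_l.\tag{1}$$

This holds for $l=0$. Assume it for $l$. The next server to finish is determined by $\mathcal F_l$, so its job $j_{l+1}$ has law $P_l$.

If that job does not complete, then $P_{l+1}=P_l$ and only the finishing server draws again. If it completes, each other server is working on it with probability $W_{l+1}$, independently. Exactly these servers are canceled. The jobs of the remaining servers are i.i.d. with law $P_l$ conditioned to avoid $j_{l+1}$, which is $P_{l+1}$.

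In both cases the free servers draw from $P_{l+1}$ and receive independent service times. This proves (1) for $l+1$. The transition probabilities just found are those of the urn and the reset system. ∎

### 5.2 Duality in the $k=1$ Case

For $k=1$ and an unlimited backlog, there is a variant in which the $W_l$ are independent.

**Definition 5 (Imitation policy).** Fix $\theta>0$, and assign free servers one at a time. When $b$ servers are busy, the next server takes a new job with probability $\theta/(\theta+b)$. Otherwise it replicates the job of a uniformly chosen busy server.

This is the Chinese restaurant rule, which generates the exchangeable Ewens partition with parameter $\theta$. We use two standard facts [15, Chapters 2–3].

1. The rule extends an Ewens partition of a subset to an Ewens partition of the whole set.
2. The block of a given element can be generated by drawing $W\sim\mathrm{Beta}(1,\theta)$ and including each other element independently with probability $W$. Given this block, the remaining elements form an Ewens partition.

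In the proof of Theorem 1, omit the job names from $\mathcal F_l$, and replace (1) by the statement that the partition of the servers into jobs is Ewens. The two facts carry the induction. Hence the imitation policy is the reset system with i.i.d. $W_l\sim\mathrm{Beta}(1,\theta)$.

**Theorem 2 (Duality).** *Let $F$ be continuous. Let $N_n(t)$ be the number of jobs that the imitation policy completes by time $t$ on $n$ initially free servers. For all $m,n\ge1$, $\theta>0$ and $t\ge0$,*
$$\mathbb E\Big[\big(1+\tfrac m\theta\big)^{N_n(t)}\Big]=\mathbb E\Big[\big(1+\tfrac n\theta\big)^{N_m(t)}\Big].$$

The proof is in Appendix A. Since $N_1$ is an ordinary renewal process, the case $m=1$ computes an exponential moment of the $n$-server system from a single server.

## 6. THE GENERAL $k$ CASE WITH MANY SERVERS

### 6.1 Latency-Cost Analysis

Write $H_{k-1}=\sum_{i=1}^{k-1}1/i$, with $H_0=0$.

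**Theorem 3 (Cost and latency of the geometric lottery).** *Let $X>0$ have finite mean, and fix $k\ge1$ and $r>1$. Let $s>0$ be the unique solution of*
$$\mathbb E[e^{-sX}]=\frac1r.$$
*In the many-server limit,*
$$\mathbb E[C]\to c(r):=\frac{k(r-1)}{s},\qquad \mathbb E[S]\to\frac{H_{k-1}+\ln r}{s},\tag{2}$$
*and the mean number of tasks started per job tends to $kr$. Consequently $\lambda_{\max}/n\to1/c(r)$.*

The proof is in Appendix B. The intuition is that a finish resets $r-1$ other servers on average, so a fraction $1/r$ of all tasks finish. If resets reached a server at Poisson rate $s$, this fraction would be $\phi(s)$, and the cost would be
$$c(r)=k\,\frac{1-\phi(s)}{s\,\phi(s)}.\tag{3}$$

The resets need not be Poisson, however. With constant service times, all servers stay synchronized forever. The proof therefore uses a potential function, which does not require the system to approach an equilibrium.

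### 6.2 When Redundancy Helps

Without redundancy, a job costs $k\,\mathbb E[X]$.

**Corollary 1 (Exact criterion).** *In the setting of Theorem 3, $c(r)<k\,\mathbb E[X]$ if and only if*
$$\mathbb E[e^{-sX}]>\frac1{1+s\,\mathbb E[X]}.\tag{4}$$
*For all $r$ close enough to $1$, this holds if $\mathrm{Var}(X)>\mathbb E[X]^2$ and fails if $\mathrm{Var}(X)<\mathbb E[X]^2$.*

*Proof.* Rearranging (3) gives (4). As $r\downarrow1$ we have $s\downarrow0$. Subtract $1-s\mathbb E[X]$ from both sides of (4) and divide by $s^2$. The left side tends to $\mathbb E[X^2]/2$, which may be infinite. The right side tends to $\mathbb E[X]^2$. ∎

The criterion does not depend on $k$. The distributions for which (4) fails at every $s$ form Klefsjö's class $\mathcal L$ [16].

**Remark 1 (Relation to log-concavity).** If $X$ has a density, then $k/c(r)$ is the average of its hazard rate under the density proportional to $e^{-sx}\Pr(X>x)$. Raising $r$ raises $s$, which makes this density stochastically smaller. So $c(r)$ is non-decreasing for a log-concave tail and non-increasing for a log-convex tail. The dichotomy of [1] therefore holds for the limiting lottery cost, for every $k$.

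**Remark 2 (Occasional stalls).** Let $k=1$, and let $X$ equal $1$ with probability $0.9$ and $100$ otherwise. The group-based policy of [1] starts $g$ replicas together and costs $g\,\mathbb E[X_{1:g}]$, where $X_{1:g}$ is the minimum of $g$ copies. Its least cost is $3.30$, at $g=3$. The lottery with $s=0.4$ has limiting cost $1.64$, which doubles the throughput. If the value $100$ is increased without bound, the best group-based cost diverges, while this lottery cost stays below $1.65$.

## 7. COMPARISON WITH THE BEST REDUNDANCY STRATEGY

### 7.1 Guarantees for the Lottery

For $k=1$ we may also run the lottery on fixed groups of $g$ servers. A group acts as one server with service time $X_{1:g}$, and its time is charged $g$-fold.

**Theorem 4 (Near-optimality in the many-server limit).** *Let $X>0$ have finite mean.*

*(a) For every $k$, $\inf_{r>1}c(r)\le e\,k\gamma$. Every policy, on any number of servers and even with preemption, has $\mathbb E[C]\ge k\gamma$ and $\lambda_{\max}\le n/(k\gamma)$.*

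*(b) Let $k=1$, and suppose some policy, preemptive or not, has finite mean service latency $S^*$ and mean cost $C^*$. Then for some $g$ and $r$, the geometric lottery on groups of size $g$ has limiting service latency at most $3.4\,S^*$ and limiting cost at most $9\,C^*$.*

*Proof.* (a) Given $\tau$, take $s=1/\tau$ and $r=1/\phi(s)$. By (3) and Lemma 3, $c(r)\le ek\,\mu(\tau)/F(\tau)$. The bounds for other policies follow from Lemma 2.

(b) By Markov's inequality, an expected fraction of at least $1/2$ of the jobs have $S\le2S^*$. The task that completes such a job has service time at most $2S^*$. Lemma 2 then gives some $y\le2S^*$ with $\mu(y)/p\le2.05\,C^*$, where $p=F(y)$.

Take $g=\lfloor1/p\rfloor$ and let $p_g=1-(1-p)^g=\Pr(X_{1:g}\le y)$. Since $gp\le1$, we have $p_g\ge(1-1/e)gp$. Since $p>1/(g+1)$, we have $p_g\ge1/2$.

Apply Theorem 3 and Lemma 3 to $X_{1:g}$ with $s=1/y$, so that $r\le e/p_g$. The latency is $y\ln r\le y\ln(2e)<3.4\,S^*$. The cost is at most
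$$\frac{e\,g\,\mu(y)}{p_g}\le\frac{e}{1-1/e}\cdot\frac{\mu(y)}p<9\,C^*.\qquad∎$$

### 7.2 The Price of Non-Preemption

How much of the factor $e$ is unavoidable without preemption? The answer is the value of a search problem.

**Definition 6 (Poisson search).** A unit-rate Poisson process is hidden on $[0,\infty)$. In round $i$ a searcher chooses $x_i\ge x_{i-1}$, where $x_0=0$, pays $x_i$, and sees the points in $[0,x_i]$. The search must continue until $k$ points have been seen. Let $k\kappa_k$ be the infimum of the expected total payment over all adaptive, possibly randomized, strategies.

**Theorem 5 (Sharp price of non-preemption).** *Fix $k\ge1$.*

*(a) For every $X$, the infimum of $\mathbb E[C]$ over non-preemptive policies with unlimited servers is at most $\kappa_k\,k\gamma$.*

*(b) For every $\varepsilon>0$ there is a two-point $X$ for which every non-preemptive policy, on any number of servers, has $\mathbb E[C]\ge(\kappa_k-\varepsilon)\,k\gamma$.*

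*(c) We have $\kappa_1\ge2$ and $1\le\kappa_k\le1+O(k^{-1/3})$.*

The proof is in Appendix C. For $k=1$ the search problem is the one-sided linear search studied in [17], and
$$\kappa_1=\inf_{x_i\uparrow\infty}\ \sum_{i\ge1}x_ie^{-x_{i-1}}.$$
Numerical minimization gives $\kappa_1\approx2.3645$. No proof here relies on this value.

For replication, then, the lottery's guarantee $e\approx2.718$ is close to the best possible. For long codes, preemption has a vanishing cost advantage, uniformly over all service time distributions. Unlike the lottery, the policy in part (a) uses timers and may leave servers idle.

## 8. CONCLUDING REMARKS

Under a lottery policy, the job that a server is working on is independent of how long its task has run. Cancellation therefore acts as a random restart. In the many-server limit this yields the cost and service latency for any $k$ and any service time with finite mean, together with a guarantee against all other policies.

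Three questions remain open. We prove stability under Poisson arrivals, but we do not compute the wait before a job's first task. We do not give the rate of convergence in Theorem 3. Finally, our policies use a shared backlog, so the results do not determine the stability region of systems that fork each job to separate queues on arrival.

## APPENDIX

## A. PROOF OF THE DUALITY

*Proof of Theorem 2.* By symmetry, assume $m\le n$. Put $z=1+m/\theta$ and $y=1+n/\theta$.

*A tail bound.* Start an $m$-server reset system from any state, and suppose that $l$ finishes occur by time $t$. At most $ml$ new tasks are started in these steps, and at least $l-m$ of them finish. The finished ones have total length at most $mt$, so all but $mt/\varepsilon$ of them have length at most $\varepsilon$. For large $l$, the probability of this event is at most
$$2^{ml}F(\varepsilon)^{\,l-m-mt/\varepsilon}.$$
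Since $F(\varepsilon)\to0$ as $\varepsilon\to0$, the probability decays faster than any exponential in $l$, uniformly in the initial state. The same holds with $n$ servers. Hence all sums below converge absolutely.

*One step.* Let $Z^{(l)}\in\mathbb R^n$ be the scheduled finishing times after step $l$. This vector is exchangeable. Its minimum is attained at an almost surely unique index $I$. Let $\pi$ be the projection on the first $m$ coordinates, and let
$$A_l=\{\min Z^{(l)}\le t\}=\{N_n(t)>l\}.$$

For $W\sim\mathrm{Beta}(1,\theta)$ and $1\le b\le m$, put $p_b=\mathbb E[W^{b-1}(1-W)^{m-b}]$. The beta integral gives
$$z\,\mathbb E[(1-W)^m]=1,\qquad z\,\mathbb E[W^b(1-W)^{m-b}]=\frac{b\,p_b}{\theta}.\tag{5}$$

Let $f$ be a bounded measurable function on $\mathbb R^m$. For nonempty $B\subseteq\{1,\dots,m\}$, let $f_B(Z)$ be the mean of $f(\pi Z)$ after each coordinate in $B$ is replaced by $\min Z$ plus an independent copy of $X$. Let $P$ be the transition kernel of the $m$-server system. On $\{I\le m\}$,
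$$Pf(\pi Z)=\sum_{B\ni I}p_{|B|}f_B(Z).$$

By (5), the conditional mean of $zf(\pi Z^{(l+1)})-f(\pi Z^{(l)})$ given $Z^{(l)}$ equals
$$zPf-f\ \text{ on }\{I\le m\},\qquad \frac1\theta\sum_{B}|B|\,p_{|B|}f_B\ \text{ on }\{I>m\}.$$

For $i\in B$ and $o>m$, swapping coordinates $i$ and $o$ changes neither $f_B$ nor $A_l$. Thus $\mathbb E[f_B;A_l,I=o]=\mathbb E[f_B;A_l,I=i]$. The second case therefore contributes $\frac{n-m}{\theta}\mathbb E[Pf;A_l,I\le m]$. Since $z+(n-m)/\theta=y$,
$$\mathbb E\big[zf(\pi Z^{(l+1)})-f(\pi Z^{(l)});A_l\big]=\mathbb E\big[(yPf-f)(\pi Z^{(l)});A_l,I\le m\big].$$

*Summation.* Define the finite measure $\xi(f)=\sum_lz^l\,\mathbb E[f(\pi Z^{(l)});A_l,I\le m]$. It is supported on $G=\{x\in\mathbb R^m:\min x\le t\}$. Let $\nu$ be the law of $\pi Z^{(0)}$, and write $N=N_n(t)$. Multiplying the last display by $z^l$ and summing gives
$$\mathbb E\big[z^Nf(\pi Z^{(N)})\big]=\nu(f)+\xi(yPf-f).\tag{6}$$

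The left side vanishes if $f$ is supported on $G$. Hence, for every bounded $f$,
$$\xi(f)=\nu(1_Gf)+y\,\xi\big(P(1_Gf)\big).$$
Iterate this identity starting from $f=1$. The remainder tends to zero by the tail bound, so $\xi(1)=\sum_{l\ge0}y^l\Pr(N_m(t)>l)$. Finally, (6) with $f=1$ gives
$$\mathbb E[z^N]=1+(y-1)\,\xi(1)=\mathbb E\big[y^{N_m(t)}\big].\qquad∎$$

## B. PROOFS FOR GENERAL $k$

Throughout, $k$ and $r$ are fixed, $n$ is large enough that $\delta\le1$, and $h=H_{k-1}+\ln r$.

### B.1 Regularity of the Urn

Call a job *in service* if it is unfinished and one of its tasks has started. For $0\le l<kJ$, let $a_l$, $b_l$ and $q_l$ be the conditional means, given $\mathcal F_l$, of $W_{l+1}$, of $W_{l+1}^2$, and of the number of jobs in service. If job $j$ has been drawn $c_j$ times, then by (1)
$$a_l=\sum_{c_j=k-1}P_l(j)^2,\qquad b_l=\sum_{c_j=k-1}P_l(j)^3,$$
$$q_l=\#\{j:1\le c_j<k\}+\sum_{c_j=0}\big(1-(1-P_l(j))^n\big).$$
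All three depend only on the urn. Given $\eta>0$, call $l$ *regular* if
$$|na_l-(r-1)|\le\eta,\qquad n^2b_l\le(k+2)(r-1)^2,\qquad|\delta q_l-h|\le\eta.$$

**Lemma 4 (Irregular steps are rare).** *For each fixed $\eta>0$,*
$$\limsup_{J\to\infty}\frac1J\,\mathbb E\sum_{l<kJ}(1+q_l)\,1\{l\text{ irregular}\}=O(n^{-3}).$$

*Proof.* Give job $j$ an independent Poisson clock of rate $w_j$. The first $k$ rings of all the clocks, taken in time order, generate the urn. At clock time $v$, let $c_j$ now count the rings of clock $j$. These counts are independent Poisson variables with means $x_j=w_jv$. Define
$$V_1=\sum_jx_j1\{c_j<k\},\qquad V_2=\sum_jx_j^21\{c_j=k-1\},\qquad V_3=\sum_jx_j^31\{c_j=k-1\},$$
$$V_4=\sum_j\Big(1\{1\le c_j<k\}+\big(1-e^{-(r-1)x_j}\big)1\{c_j=0\}\Big).$$

Draws occur at rate $V_1/v$. The expectation in the lemma therefore equals
$$\int_0^\infty\mathbb E\big[V_1(1+q);\text{ irregular}\big]\,\frac{dv}v.\tag{7}$$

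In the current state, $a=V_2/V_1^2$, $b=V_3/V_1^3$ and $q\le V_4+n$. Using $|(1-u)^n-e^{-nu}|\le u$ with $u=x_j/V_1$, we also get
$$|q-V_4|\le1+|n-(r-1)V_1|.\tag{8}$$

*Concentration.* For every integer $p\ge1$, the $j$th summand of each $V_i$ has $p$th moment $O(x_je^{-x_j/2})$. The $x_j$ form a geometric sequence with ratio $e^{-\delta}$, so these bounds sum to $O(1/\delta)$. Rosenthal's inequality [18] states that independent centered variables $\chi_j$ satisfy
$$\mathbb E\Big|\sum_j\chi_j\Big|^{2p}\le C_p\Big(\sum_j\mathbb E|\chi_j|^{2p}+\Big(\sum_j\mathbb E\chi_j^2\Big)^p\Big).$$
Hence $\mathbb E|\delta V_i-\delta\mathbb EV_i|^{2p}=O(n^{-p})$, and every moment of $\delta V_i$ is bounded. Both statements are uniform in $v$ and $J$.

*The range $J\le v\le e^{\delta J}/J$.* Here the $x_j$ extend from at most $1/J$ to at least $Je^{-\delta}$. Each $\delta\mathbb EV_i$ is a Riemann sum of mesh $\delta$ in the variable $\ln x$, for an integrable function of bounded variation. With $\Pi_x$ a Poisson variable of mean $x$, the four integrals are
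$$\int_0^\infty\Pr(\Pi_x<k)\,dx=k,\qquad\int_0^\infty x\Pr(\Pi_x=k-1)\,dx=k,$$
$$\int_0^\infty x^2\Pr(\Pi_x=k-1)\,dx=k(k+1),\qquad\sum_{c=1}^{k-1}\frac1c+\int_0^\infty\frac{e^{-x}-e^{-rx}}x\,dx=h.$$
The errors are $O(\delta)$, plus a term that vanishes as $J\to\infty$, uniformly on this range.

Recall that $n\delta=k(r-1)$. By (8) and the formulas for $a$ and $b$, the state is regular for large $n$ whenever all four $\delta V_i$ lie within a small fixed distance of these integrals. So for large $n$ and $J$, irregularity has probability $O(n^{-p})$ for every $p$. By Cauchy–Schwarz, the expectation in (7) is then $O(n^{-3})$. The range has logarithmic length at most $J$, so it contributes $O(Jn^{-3})$.

*The remaining $v$.* Fix $n$, and let constants depend on it. The second moment of $q$ is bounded, and
$$\mathbb E[V_1^2]=O\Big(\sum_jx_je^{-x_j/2}\Big)=O\big(\min(v,\,1,\,e^{\delta J}/v)\big).$$
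By Cauchy–Schwarz, these $v$ contribute $O(\ln J)=o(J)$ to (7). ∎

### B.2 Proof of Theorem 3

The function $\phi$ decreases strictly and continuously from $1$ to $0$, so $s$ exists and is unique. Below, $o(\cdot)$ refers to the many-server limit.

By Theorem 1 we may work with the reset system. For convenience, let it also start new tasks at the last step $kJ$. Let $T_l$ be the time of step $l$, with $T_0=0$, and put $\Delta_l=T_{l+1}-T_l$. Then $M_J=T_{kJ}$, and $\Delta_l$ is $\mathcal F_l$-measurable.

*Number of tasks.* Let $B_{l+1}$ be the number of tasks started at step $l+1$. Then
$$\mathbb E[B_{l+1}\mid\mathcal F_l]=1+(n-1)a_l,\qquad\mathbb E[B_{l+1}^2\mid\mathcal F_l]\le1+3na_l+n^2b_l.$$
By Lemma 4, with $\eta$ arbitrarily small, the mean number of tasks per job tends to $kr$.

*The potential.* For $\sigma>0$, define
$$U(t)=\sum_{i=1}^ne^{-\sigma R_i(t)},$$
where $R_i(t)$ is the remaining service time at server $i$. This is the reproductive value of branching process theory, and we use it as in the analysis of resampled particle systems [19].

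Let $U_l$ be its value just after step $l$. Just before step $l+1$ its value is $\tilde U_l=U_le^{\sigma\Delta_l}$. The finishing server contributes $1$ to this, so $1\le\tilde U_l\le n$, and
$$\mathbb E[U_{l+1}\mid\mathcal F_l]=(1-a_l)\tilde U_l+e_l,\qquad e_l=\phi(\sigma)\big(1+(n-1)a_l\big)-(1-a_l).\tag{9}$$

For regular $l$ we have $e_l=r\phi(\sigma)-1+O(\eta+1/n)$. Fix $\sigma\ne s$, and take $\eta$ small and $n$ large. At every regular $l$ we then have $e_l<0$ if $\sigma>s$, and $e_l>0$ if $\sigma<s$.

*Lower bound on the cost.* Take $\sigma>s$. For regular $l$, Jensen's inequality and (9) give
$$\mathbb E[\ln U_{l+1}-\ln\tilde U_l\mid\mathcal F_l]\le\ln(1-a_l)\le-\frac{r-1-\eta}n.$$
For any $l$, the left side is at most $\ln n$. Moreover,
$$\ln U_{kJ}-\ln U_0=\sigma M_J+\sum_{l<kJ}\big(\ln U_{l+1}-\ln\tilde U_l\big).$$
We have $\ln U_0\le\ln n$. Also $\mathbb E[\ln U_{kJ}]\ge-\sigma\mathbb E[X]$, because some task has just started. Taking expectations and using Lemma 4,
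$$\mathbb E[C]=\frac{n\,\mathbb E[M_J]}J\ge\frac{k(r-1-\eta)}\sigma-o(1).\tag{10}$$

*Upper bound on the cost.* Take $\sigma<s$. Let $K=n^{3/4}$ and $\psi(u)=\ln(u+K)$, so that $\psi''\ge-K^{-2}$ on $[0,\infty)$. We also have $|U_{l+1}-\tilde U_l|\le B_{l+1}$. For regular $l$, Taylor's theorem and (9) give
$$\mathbb E[\psi(U_{l+1})-\psi(\tilde U_l)\mid\mathcal F_l]\ge-a_l-\frac{\mathbb E[B_{l+1}^2\mid\mathcal F_l]}{2K^2}\ge-\frac{r-1+\eta}n-O(n^{-3/2}).$$

The function $\psi$ varies by at most $\ln n$ on $[0,n]$. This bounds the irregular steps and the boundary terms. Between steps, $\psi(U(t))$ has derivative $\sigma U/(U+K)$. Summing and using Lemma 4,
$$\frac nJ\,\mathbb E\int_0^{M_J}\frac{U(t)}{U(t)+K}\,dt\le\frac{k(r-1+\eta)}\sigma+o(1).$$

Fix $x>0$. Whenever at least half of the servers have $R_i\le x$, we have $U\ge ne^{-\sigma x}/2$, and the integrand is $1-o(1)$.

It remains to bound the other times. A task of length $X$ has remaining time above $x$ for a duration of at most $(X-x)^+$. So these times have total length at most $\frac2n\sum_{\text{tasks}}(X-x)^+$. Each service time is independent of the decision to start its task, and there are $kr+o(1)$ tasks per job on average. Therefore
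$$\mathbb E[C]\le\frac{k(r-1+\eta)}\sigma+2kr\,\mathbb E[(X-x)^+]+o(1).\tag{11}$$

In (10) and (11), let $x\to\infty$, then $\eta\to0$, then $\sigma\to s$. This proves $\mathbb E[C]\to k(r-1)/s$.

*Latency.* The sum of the service latencies is the time integral of the number of jobs in service. Hence $J\,\mathbb E[S]=\sum_{l<kJ}\mathbb E[\Delta_lq_l]$.

The gap $\Delta_l$ is at most the length of the task that the finishing server starts at step $l$. For $l=0$, use the first task of server $1$. This length is independent of the urn. Splitting into regular and irregular steps gives
$$\big|\delta J\,\mathbb E[S]-h\,\mathbb E[M_J]\big|\le\eta\,\mathbb E[M_J]+\mathbb E[X]\;\mathbb E\sum_{l\text{ irregular}}(\delta q_l+h).$$

Divide by $\delta J$. The last term vanishes by Lemma 4, and
$$\frac{\mathbb E[M_J]}{\delta J}=\frac{\mathbb E[C]}{k(r-1)}\to\frac1s.$$
Since $\eta$ is arbitrary, $\mathbb E[S]\to h/s$. ∎

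## C. PROOF OF THE PRICE OF NON-PREEMPTION

*Proof of Theorem 5(a).* Fix a search strategy and a $\tau$ with $p=F(\tau)>0$. For each job, attach one task to every point of a Poisson process of rate $1/p$ on $[0,\infty)$. Call a task *short* if its service time is at most $\tau$, and *long* otherwise. Short and long tasks form independent Poisson processes, of rates $1$ and $(1-p)/p$.

Run the search on the short tasks. In round $i$, start the tasks in $(x_{i-1},x_i]$ and wait for time $\tau$, which reveals the short ones. The job is complete no later than the end of the search.

A long task costs at most $\tau$ in each round, and the long tasks are independent of the search. Their expected cost is at most $\tau\frac{1-p}p\,\mathbb E\sum_ix_i$.

Each new interval is chosen before it is seen. So the expected number of short tasks started is at most $\mathbb E\sum_i(x_i-x_{i-1})\le\mathbb E\sum_ix_i$. Each has mean length $\mathbb E[X\mid X\le\tau]$.

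Adding the two costs gives $\frac{\mu(\tau)}p\,\mathbb E\sum_ix_i$. Now optimize over $\tau$ and the strategy. ∎

*Proof of Theorem 5(b).* Let $X=1$ with probability $p$, and $X=D$ otherwise, where $D$ is a large integer. Then $\gamma\le1/p$.

Consider one job, and treat the service times of all other jobs as independent randomization. Number the job's tasks in order of starting, and measure time from the first start. Condition on the event $\mathcal A$ that its first $k$ tasks have length $D$. This event has probability $(1-p)^k$.

Let $N(t)$ be the number of its tasks started by time $t$. For $t<D$, the following hold.

- The value $N(t)$ depends on this job's service times only through the first $N(t-1)$ of them.
- The job is unfinished at time $t$ if fewer than $k$ of those tasks have length $1$.
- While it is unfinished, at least $\max(1,N(t)-k)$ of its tasks are running, because the policy is non-preemptive.

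Put $\zeta=-\ln(1-p)$. Generate the service times from a unit-rate Poisson process, by giving task $k+j$ length $1$ exactly when $((j-1)\zeta,j\zeta]$ contains a point. For $u\in[0,1)$, set
$$x_i=\zeta\,\big(N(u+i-1)-k\big)^+,\qquad1\le i\le D.$$
By the first fact, these are valid first rounds of a search. By the second, round $i$ is played only if the job is unfinished at time $u+i-1$.

Let $c_u$ be the sum over $i\le D$ of the conditional mean number of the job's tasks running at time $u+i-1$. Then $\int_0^1c_u\,du\le\mathbb E[C\mid\mathcal A]$. By the third fact,
$$\sum_{i\le D}\mathbb E[x_i;\ i\text{ is played}]\le\zeta c_u,\qquad\sum_{i\le D}\Pr(i\text{ is played})\le c_u.$$
So some round $i_0\le D$ has $\mathbb E[x_{i_0}+1;\ i_0\text{ is played}]\le(1+\zeta)c_u/D$.

After round $i_0$, continue the search in unit increments. The number of further rounds is stochastically at most the ceiling of a $\mathrm{Gamma}(k,1)$ variable. They therefore cost at most $A_k(x_{i_0}+1)$ in conditional expectation, for a constant $A_k$. This is a complete search strategy, so
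$$k\kappa_k\le\Big(\zeta+\frac{A_k(1+\zeta)}D\Big)c_u.$$

Integrating over $u$ gives
$$\mathbb E[C]\ge\frac{(1-p)^k\,k\kappa_k}{\zeta+A_k(1+\zeta)/D}.$$
Since $\zeta/p\to1$ as $p\to0$, the claim follows by taking $p$ small and then $D$ large. ∎

*Proof of Theorem 5(c).* For $d\ge0$ we have $(2+d)e^{-d}\ge2-d$. Taking $d=b-a$ shows that
$$be^{-a}\ge(2+a)e^{-a}-(2+b)e^{-b}\qquad\text{for }0\le a\le b.$$
Telescoping gives $\kappa_1\ge2$.

Let $G_k$ be the $k$th Poisson point. The last payment is at least $G_k$, so $\kappa_k\ge1$. For the upper bound, use $x_i=i(k+k^{2/3})$. Since $\mathbb E(G_k-k)^4=O(k^2)$, Markov's inequality gives $\Pr(G_k>x_i)=O(i^{-4}k^{-2/3})$. The expected payment is thus $(k+k^{2/3})(1+O(k^{-2/3}))$. ∎
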